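# Bounded-Delay and Non-Starvation Conditions in the Real Aloha Network with a Large Initial Window

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $N$ buffered nodes that share a slotted channel using exponential backoff with factor $r$ and initial transmission probability $1/r_0$. From a decoupling approximation, Liew, Zhang and Chen predicted that the mean delay is bounded below an explicit "safe bounded-mean-delay" (SBMD) throughput. We analyze the true Markov chain instead. Fix $r>1$ and the load, and let $C$ be a large constant. If $C\le r_0\le N/C$, no load above the SBMD throughput admits a steady state with finite mean delay. If $C\ln N\le r_0\le N/C$, the network is stable, non-starved and has finite mean delay at every load below both the SBMD throughput and an explicit constant $\Lambda(r)>0$. For these $r_0$, the SBMD throughput is therefore the exact threshold when $r\ge10$. In the same range we find the exact threshold for the second delay moment when $r\ge4$, and for all moments of order at least five when $r=2$. For the mean delay at $r=2$, we only confine the threshold to $[0.0202,\,0.2158]$.**

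## 1. Introduction

Exponential backoff keeps an Aloha channel efficient by silencing nodes that collide repeatedly. Those nodes pay with long delays. Liew, Zhang and Chen [1] concluded that a large network has bounded mean delay, and avoids starvation, when its total load $S$ is below

$$S_{SBMD}(r)=\min\left[\frac{r^2-1}{r^2}\ln\frac{r^2}{r^2-1},\ \frac{r-1}{r}\ln\frac{r}{r-1}\right].\tag{1}$$

They work in a proxy system, where every attempt collides with a fixed probability. This proves neither the necessity nor the sufficiency of (1) for the real network. Whether a moment is finite is decided by rare congested states, in which the nodes may be strongly dependent.

We make two contributions:

1. We develop a delay analysis of the real system that needs no independence assumption and applies from every initial state.
2. We derive from it explicit conditions for the finiteness of each delay moment of order $m\ge1$.

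The first contribution rests on two facts. Over long periods the channel cannot be busy much more than a fraction $1/r$ of the time. Also, the attempt rate cannot rise abruptly after a calm period, so congestion is preceded by a proportionate amount of useful service. Together these show that, at low enough loads, recurring congestion drains the queues.

For the second contribution, put $\phi(x)=-(1-x)\ln(1-x)$ and

$$S_m(r)=\min\left[\phi(r^{-m-1}),\,\phi(r^{-1})\right],\qquad \Lambda(r)=\frac14\Big(1-\frac1r\Big)\Big(1-\frac1{2r}\Big)\phi\Big(\frac1{2r}\Big).\tag{2}$$

Thus $S_1=S_{SBMD}$. For every $r>1$, with $C$ independent of $N$ and $r_0$, we prove the following.

- If $S<\min[S_m,\Lambda]$ and $C\ln N\le r_0\le N/C$, the network is positive recurrent and its delay has a finite $m$th moment (Theorem 1).
- If $S<S_{SBMD}$ and $C\le r_0\le N/C$, a network started empty has mean backlog $O(r_0)$ for $e^{r_0/C}$ slots (Theorem 2).
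- If $S>S_m$ and $C\le r_0\le N/C$, there is no steady state with a finite $m$th delay moment (Theorem 3).

Theorems 1 and 3 match whenever $S_m\le\Lambda$, which includes the mean delay for $r\ge10$. They leave a gap for the mean delay at small $r$.

**Related Work**

Under decoupling, the saturation throughput was derived in [2], and the limit 0.2158 for finite access-delay variance at $r=2$ in [3]. Queuing delay was treated in [1] and [4], and the power-law tail of the access delay in [5].

For the real queued system with $r=2$ and $r_0=1$, stability was proved at load $N^{-O(\log N)}$ in [6] and at load $N^{-3/4-\epsilon}$ in [7]. Håstad, Leighton and Rogoff [8] proved instability above about 0.567 for large $N$. They also proved that superlinear polynomial backoff is stable at all loads below one. Theorem 1 obtains a load independent of $N$ for exponential backoff, at the price of a logarithmic initial window. Potential functions that add queue lengths to backoff windows go back to [7] and [8].

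Barletta and Borgonovo [9] state a stability condition in terms of the true saturation throughput. Combes, Mathieu and Bonald [10] give recurrence conditions for saturated nodes in terms of the busy probabilities of smaller networks. These conditions are implicit and do not address queuing delay. Like [10], our converse follows one node through successive collisions. Decoupling is justified in [11] for saturated nodes with $r_0$ proportional to $N$. The instability theorems of [12] and [13] concern the infinite-population model.

Section 2 sets up the model and bounds the channel occupancy. Section 3 proves the sufficient conditions, keeping the division of [1] into global, local and coupling analyses. Section 4 proves the converse. Section 5 determines when the two meet, and Section 6 concludes.

## 2. System Model and Occupancy Analysis

### 2.1 System Model

**Real System**

There are $N$ first-in-first-out queues with independent Poisson arrivals of rate $\lambda=S/N>0$. A packet joins its queue at the end of the slot in which it arrives. At the start of a slot, node $i$ holds $Q_i$ packets and has window $W_i=r_0r^{B_i}$. Here $r_0>1$, and $B_i$ counts the collisions of the head-of-line (HOL) packet, with $B_i=0$ at an empty node.

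Nodes transmit independently with probabilities $p_i=1\{Q_i>0\}/W_i$. A lone transmission succeeds, and simultaneous transmissions collide. On the states reachable from the empty state, this chain is irreducible and aperiodic.

Let $D$ be the stationary queuing delay and $X$ the stationary HOL access delay. Their moments are taken to be infinite if the chain is not positive recurrent. As in [1], *non-starved* means $E[X^2]<\infty$. We use two standard facts for $m\ge1$.

- **(F1)** $E[D^m]<\infty$ if and only if $E[Q_i^m]<\infty$. Later arrivals at a node do not affect a packet's delay, so the number it leaves behind is Poisson with mean $\lambda D$. This number is distributed as the number an arrival finds [14], which is $Q_i$ plus the earlier arrivals of the current slot.
- **(F2)** $E[D^m]<\infty$ implies $E[X^{m+1}]<\infty$ and $E[W_i]<\infty$. An arrival waits out the residual access delay of the HOL packet it finds. At a slot boundary this residual equals $j\ge1$ with probability $\lambda\Pr[X\ge j]$, and at a nonempty node its conditional mean is at least $W_i$.

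**Proxy System**

The function $\phi$ is concave, with maximum $1/e$ at $1-1/e$. For $S<1/e$, let $p_c$ be the smaller root of $\phi(p_c)=S$. This is the collision probability predicted in [1].

A *$\pi$-controlled node* is a single node with the same arrivals and backoff rule. Its attempt in each slot fails with a probability in $[0,\pi]$, chosen as a function of its history. We write $\overline E$ and $\underline E$ for the supremum and infimum of an expectation over these choices. The *proxy node* always chooses $\pi$. Both are used only for comparison.

**Conventions**

The numbers $r,S,m$ are fixed. To prove a claim for $C\le r_0\le N/C$, it suffices to prove it eventually along every sequence with $r_0\to\infty$ and $r_0/N\to0$. We work along such a sequence. In Sections 3.3.1 and 3.3.2 we also assume $r_0/\ln N\to\infty$.

All $o(1)$ terms are uniform in the state. Constants $K$ do not depend on $N$, $r_0$ or the state. Constants in $O_N(\cdot)$ may depend on $N$ and $r_0$. For a function $f$ of the state, $\Delta f$ is its one-slot increment and $\mathcal Df$ is the conditional mean of $\Delta f$.

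### 2.2 Channel Occupancy Analysis

Let $c=1-\prod_j(1-p_j)$ be the busy probability, and let $c_i=1-\prod_{j\ne i}(1-p_j)$. Node $i$ succeeds with probability $s_i=p_i(1-c_i)=c-c_i$. Put $s=\sum s_i$, $G=\sum p_i$ and $Q=\sum Q_i$, and let $n$ be the number of nonempty nodes. From $p\le-\ln(1-p)\le p/(1-p)$ we get

$$G\le-\ln(1-c)\le\frac{s}{1-c}\le\frac{r_0}{r_0-1}G,\qquad\text{so}\qquad\phi(c)\le s\le\phi(c)+o(1).\tag{3}$$

Let $U_i=W_i+r_0(Q_i-1)$ and $\bar U=N^{-1}\sum U_i$. Then $U_i=0$ at an empty node, and $U_i\ge W_i$ otherwise. A collision adds $(r-1)W_i$ to $U_i$, a success subtracts $W_i$, and an arrival adds $r_0$. Hence

$$\mathcal DU_i=(rc_i-1)1\{Q_i>0\}+r_0\lambda.\tag{4}$$

**Observation 1:** For each $\eta>0$ there is an integer $b\ge1$ such that, for large $N$, some functions $\Phi,\Psi$ of the state with values in $[0,N^b]$ satisfy

$$rc-1\le\eta+\mathcal D\Phi,\qquad\mathcal D\bar U\le\eta+\mathcal D\Psi.\tag{5}$$

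*Proof.* Fix $\epsilon>0$. Choose $\theta\in(0,1)$ with $r-r^\theta\le\epsilon$, and put $w=N^{2/(1-\theta)}$. With sums over the nonempty nodes having $W_i\le w$, define

$$\Phi=\max\Big\{\sum x_iW_i^\theta:\ x_i\in[0,1],\ \sum x_iW_i^{\theta-1}\le1\Big\}\in[0,w].$$

Let $x$ be optimal and $\omega=\sum x_iW_i^{\theta-1}$. After one slot, $x$ remains feasible once we delete any successful node and any node whose window has passed $w$. The latter deletions cost at most $Nr(w/r)^{\theta-1}=o(1)$ in expectation. Therefore

$$\mathcal D\Phi\ge\sum x_iW_i^{\theta-1}(r^\theta c_i-1)-o(1)\ge\omega(rc-1)-\epsilon-o(1).$$

If $\omega<1$, then every $x_i=1$, so $c\le G\le r_0^{-\theta}+N/w<1/r$. In all cases, then, $\mathcal D\Phi\ge rc-1-\epsilon-o(1)$.

Next let $\psi(0)=0$ and $\psi'(z)=\min\{1,\epsilon\ln(1+z/w)\}$. Since $|\psi'(y)-\psi'(z)|\le\epsilon|\ln(y/z)|$, the first-order Taylor remainder of $\psi(U_i)$ at a collision or success is at most $r^2\epsilon W_i$. Arrivals add at most $r_0\lambda$ to the drift. Thus

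$$\mathcal D\psi(U_i)\le\psi'(U_i)(rc-1)+r^2\epsilon+o(1).$$

Also, $\psi'$ is $(\epsilon/w)$-Lipschitz and $E|\Delta U_i|\le r+o(1)$, so

$$\mathcal D[\psi'(U_i)\Phi]\ge\psi'(U_i)(rc-1)-(r+1)\epsilon-o(1).$$

Take $\Psi=N^{-1}\sum_i[U_i-\psi(U_i)+\psi'(U_i)\Phi]$, which lies in $[0,w(e^{1/\epsilon}+1)]$. For small $\epsilon$, (5) follows. ∎

## 3. Delay Analysis

### 3.1 Global Analysis

While the busy probability stays below $\pi$, sums over the real nodes can be bounded one node at a time.

**Observation 2:** Fix $\pi<1$ and start the real system in any state. Let $0<\epsilon\le1/2$, and let $F_i\in[0,1]$ be determined by the history of node $i$ in the first $t$ slots. With probability at least $1-2e^{-\epsilon^2r_0/K}$, where $K$ depends only on $\pi$, either $c(u)>\pi$ for some $u<t$, or

$$\frac{\sum\underline EF_i-\epsilon r_0}{1+\epsilon}\le\sum F_i\le\frac{\sum\overline EF_i+\epsilon r_0}{1-\epsilon}.\tag{6}$$

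*Proof.* Consider first one slot with $c\le\pi$. Let $\xi_i$ and $\chi_i$ indicate an attempt and a collision at node $i$, and let $A_i$ count its arrivals. Suppose $y_i=f_i(\xi_i,A_i,\chi_i)$ has mean zero and $f_i$ has oscillation at most 2. With $v=\sum Ey_i^2$, we claim

$$Ee^{\theta\sum y_i}\le e^{K\theta^2v}\qquad(0\le\theta\le1).\tag{7}$$

Write $y_i=z_i+\chi_id_i$, where $z_i=f_i(\xi_i,A_i,0)$ and $d_i$ depends only on $A_i$. Conditioning on $(\xi_i,A_i)$ gives

$$Ey_i^2\ge(1-\pi)Ez_i^2,\qquad Ey_i^2\ge(1-\pi)p_ic_iEd_i^2.$$

The $z_i$ are independent and bounded, so $Ee^{2\theta\sum(z_i-Ez_i)}\le e^{K\theta^2v}$.

Put $Y=\sum\chi_id_i$ and $\xi=\sum\xi_i$. Then $|Y|\le2\xi$ and $Y^2\le\xi\sum\chi_id_i^2$. Given $\chi_i=1$, the variable $\xi$ is stochastically at most 2 plus an unconditioned copy, as one sees by conditioning on the first other transmitter. Since $E\xi\le-\ln(1-\pi)$,

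$$E[Y^2e^{2|Y|}]\le K\sum p_ic_iEd_i^2\le Kv.$$

Hence $Ee^{2\theta(Y-EY)}\le e^{K\theta^2v}$, and Cauchy–Schwarz gives (7).

Now let $V_i(u)$ be the supremum of the conditional mean of $F_i$ for a controlled node, given the history of node $i$ up to time $u$. Let $\tau$ be the first time that $c>\pi$. By backward induction, $V_i$ stopped at $\tau$ is a supermartingale in the real system.

The function $h(x)=x-\epsilon x^2$ increases on $[0,1]$. So $h(V_i)$ has drift at most $-\epsilon$ times the conditional variance of $V_i(u+1)$. Since $h$ is 2-Lipschitz, (7) shows that $\exp(\theta\sum h(V_i))$, stopped at $\tau$, is a supermartingale for $\theta=\epsilon/(4K)$. Markov's inequality gives the upper bound in (6). For the lower bound, use infima, which give submartingales, and $h(x)=-x-\epsilon x^2$. ∎

### 3.2 Local Analysis

The next bound says that a node's expected attempt rate cannot greatly exceed its past average, whatever its initial backlog and window.

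**Observation 3:** Fix $\pi<1/r$ and put $\mu=1-r\pi$. Uniformly in $t\ge1$ and the initial state, the transmission probability of a $\pi$-controlled node satisfies

$$\overline E\,p(t)\le\frac{2+o(1)}{\mu(1-\pi)}\ \underline E\Big[\frac1t\sum_{u<t}p(u)\Big]+\frac\lambda{r_0}.\tag{8}$$

If the node starts empty, then also

$$\overline E\,p(t)\le(1+o(1))\frac\lambda{1-\pi}.\tag{9}$$

*Proof.* Give each packet the same backoff times in the controlled and proxy nodes, and decide its failures with the same uniform variables. Every packet then leaves the controlled node no later than it leaves the proxy. So $\underline E\sum_{u<t}p(u)\ge d(t)$, the expected number of proxy departures in $t$ slots. Unmarked probabilities below refer to the proxy.

The proxy service time $\tilde X$ has mean $r_0/\mu$, so the utilization is $\rho=\lambda r_0/\mu=o(1)$. A proxy started empty is dominated by a stationary one. Its window has drift $-\mu1\{Q>0\}$ plus $r_0$ times the success probability. Since the window never falls below $r_0$, a proxy started with window $r_0$ satisfies

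$$E[\text{departures}]\ge\frac\mu{r_0}E[\text{nonempty slots}]\tag{10}$$

over any fixed horizon, with or without arrivals.

*Nonempty start: upper bound.* Let $X_0\ge1$ be the service time of the initial HOL packet, with mass function $f$. This packet attempts in slot $u-1$ with probability $f(u)/(1-\pi)$. Its attempt probability never increases, so $f$ is nonincreasing.

Let $\Theta_0$ be the total service time of the other initial packets, and $\Theta_t$ that of the arrivals in the first $t$ slots. Put $\kappa=E\min(t,\Theta_0)/t$.

Suppose $X_0\le t$ and $Q(t)>0$. Then either $t-X_0<\Theta_0+\Theta_t$, or the queue has emptied and now coincides with the queue started empty. Monotonicity of $f$ gives $\Pr[t-X_0<x\mid X_0\le t]\le\min(x,t)/t$ for integers $x\ge0$. As $E\Theta_t=\rho t$,

$$\Pr[Q(t)>0\mid X_0\le t]\le\kappa+2\rho.\tag{11}$$

Suppose the controlled node clears its first packet at time $u$ and is nonempty at $t$. Then the proxy's first packet attempts in slot $u-1$. Also, a proxy that starts serving the other packets at time $u$ is nonempty at $t$. These two events are independent. Summing over $u$, and adding the contribution of the first packet, gives

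$$\overline Ep(t)\le\frac{f(t+1)+\Pr[X_0\le t](\kappa+2\rho)/r_0}{1-\pi}\le\frac{2\Pr[X_0\le t]}{\mu(1-\pi)t}\Big[\frac12+\frac{\mu\kappa t}{2r_0}+\lambda t\Big].\tag{12}$$

*Nonempty start: lower bound.* Condition on $X_0\le t$. Then $t-X_0$ has mean at least $(t-1)/2$, and $\min(t-X_0,\Theta_0)\ge(t-X_0)\min(t,\Theta_0)/t$. By (10), the expected number of initial packets cleared is at least

$$1+\frac{\mu\kappa(t-1)}{2r_0}\ge\frac12+\frac{\mu\kappa t}{2r_0}.$$

Fix a small $\epsilon>0$, so that eventually $\rho\le\epsilon^4$. If $\lambda t\le\epsilon$ or $\kappa\ge\epsilon^3$, then $\lambda t$ is at most $2\epsilon$ times the right side.

Otherwise, by (11), all new arrivals have left except with probability $2\epsilon^3$. By Cauchy–Schwarz, they contribute at least $\lambda t-\sqrt{2\epsilon^3(\lambda t+\lambda^2t^2)}\ge(1-2\epsilon)\lambda t$ further expected departures.

In both cases $d(t)$ is at least $(1-2\epsilon)\Pr[X_0\le t]$ times the bracket in (12). This proves (8).

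*Empty start.* Put $y(t)=\Pr[Q(t)>0]\le\rho$. Let $h(v)=\Pr[Q(1),\dots,Q(v)>0]$, which is nonincreasing and at most $\lambda$. Decomposing at the last empty time gives $y(t)=\sum_{u<t}(1-y(u))h(t-u)$. So $y(t)$ lies between $1-\rho$ and 1 times the concave function $\sum_{v=1}^th(v)$. It follows that

$$\sum_{u<t}y(u)\ge(1-\rho)\frac t2\,(y(t)-\lambda).$$

With (10) and $\overline Ep(t)\le y(t)/r_0$, this proves (8).

For (9), choose $a\in(1,2]$ with $\pi r^a<1$. Minkowski's inequality gives $\|\tilde X\|_a\le\sqrt2\,r_0\sum_j(\pi^{1/a}r)^j\le Kr_0$. In the stationary proxy, counting packets that found the queue empty and have not been followed by an arrival,

$$\Pr[Q=1]\ge(1-\rho)\lambda E[\tilde Xe^{-\lambda\tilde X}]=(1-o(1))\rho.$$

Hence $\Pr[Q\ge2]=o(\rho)$.

A packet enters the HOL of the controlled node only after an arrival, or after a transmission with $Q\ge2$. In any slot this has probability at most $\lambda+o(\rho)/r_0=(1+o(1))\lambda$. The packet's attempt probabilities at successive ages are at most those in the proxy, which sum to $1/(1-\pi)$. This gives (9). ∎

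### 3.3 Coupling Analysis

#### 3.3.1 Return to the Operating Point

For a constant $\alpha\in(0,1]$, let

$$Z_i=U_i+\alpha N(Q_i-1)^+,\qquad\bar Z=N^{-1}\sum Z_i=\bar U+\alpha(Q-n).$$

By (4),

$$\mathcal DZ_i\le(rc_i-1+\alpha S)1\{Q_i>0\}-\alpha Ns_i1\{Q_i\ge2\}+o(1).\tag{13}$$

**Observation 4:** Let $S<\Lambda(r)$, $\bar p>p_c$ and $r_0/\ln N\to\infty$. There is $\delta>0$ with the following property. For every $\eta>0$ and all large $N$, there is $T$ such that, from every initial state,

$$E[\bar Z(T)-\bar Z(0)]\le\eta T-\delta\,E\#\{u<T:c(u)>\bar p\}.\tag{14}$$

*Proof.* Put $\pi_0=1/(2r)$. The map $x\mapsto1-e^{-S/(1-x)}$ is increasing, fixes $p_c$, and lies below the diagonal on $(p_c,\pi_0]$. Hence there are $I\ge1$ and $\gamma>0$ such that

$$\pi_{j+1}=1-\exp\big(-S/(1-\pi_j)-17\gamma\big)$$

satisfies $\pi_0>\dots>\pi_I$ and $\pi_I\le\bar p$.

Apply Observation 1 with $\eta/3$, and put $T=N^{2b+4}$. Doob's $L^2$ inequality gives

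$$E\max_{t\le T}\Big|\sum_{u<t}\mathcal Df(u)\Big|=o(T)\qquad\text{whenever }|f|\le N^b.\tag{15}$$

Let $J(a)$ be the set of nodes that are nonempty at time $a$. For each $a<t\le T$, apply Observation 2 from time $a$ to $r_0p_i(t)$ and to the average of $r_0p_i$ over $[a,t)$. Do this for each level $\pi_j$, separately on $J(a)$ and its complement.

Take $\epsilon\to0$ with $\epsilon^2r_0/\ln N\to\infty$. By a union bound and Observation 3, with probability $1-o(1)$ the following hold for all $a<t\le T$ and $j\le I$:

$$c\le\pi_0\text{ on }[a,t)\ \Rightarrow\ G(t)\le\frac{4}{(1-\pi_0)(t-a)}\sum_{u=a}^{t-1}G(u)+o(1),\tag{16}$$

$$c\le\pi_j\text{ on }[a,t)\ \Rightarrow\ G(t)\le\frac S{1-\pi_j}+\frac{16}{t-a}\sum_{u=a}^{t-1}\sum_{i\in J(a)}s_i(u)+o(1).\tag{17}$$

The exceptional event contributes $o(T)$ to the expectations below.

*Step 1: throughput before the last congested slot.* Call slot $u$ congested if $c(u)>\pi_0$. Let $\sigma$ be one plus the last congested slot before $T$, or 0 if there is none. Put $g=(1-\pi_0)\phi(\pi_0)/4$.

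In a congested slot, $s\ge\phi(c)\ge g(1-c)$. If a maximal uncongested run $[a,t)$ ends at a congested slot, then $G(t)\ge-\ln(1-\pi_0)-o(1)$ by (3). By (16) and $s\ge(1-\pi_0)G$, the average of $s$ on that run is at least $g-o(1)$. Thus

$$\sum_{u<\sigma}s(u)\ge g\sum_{u<\sigma}(1-c(u))-o(T).$$

Since $\Lambda=g(1-1/r)$, (5) and (15) give

$$E\sum_{u<\sigma}s(u)\ge\Lambda E\sigma-\eta T/3-o(T).\tag{18}$$

*Step 2: drift of $\bar Z$.* Let $s^+=\sum s_i1\{Q_i\ge2\}$. For $u<\sigma$, use

$$\mathcal D\bar Z\le\eta/3+\mathcal D\Psi+\alpha(S-s-\mathcal Dn).$$

For $u\ge\sigma$ we have $rc\le1/2$. As $\alpha S\le1/4$, (13) gives $\mathcal D\bar Z\le-\frac\alpha4(n/N+s^+)+o(1)$. Define

$$\Xi=E\Big[\sigma+\sum_{u<T}\big(n(u)/N+s^+(u)\big)\Big].$$

Using (15), (18) and $n/N+s^+\le2$, we obtain

$$E[\bar Z(T)-\bar Z(0)]\le\tfrac23\eta T-\alpha\min\Big\{\frac14,\frac{\Lambda-S}3\Big\}\,\Xi+o(T).\tag{19}$$

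*Step 3: counting slots with $c>\bar p$.* Take a grid of spacing $\ell=N^2$ in $[0,T)$. Choose its offset so that $\ell\sum_aEn(a)\le\sum_{u<T}En(u)$, where $a$ ranges over the grid. Let $\ell\Gamma_a$ be the sum of $s_i(u)$ over $i\in J(a)$ and $a\le u<\min\{a+(I+1)\ell,T\}$.

Suppose $a\ge\sigma$ and $\Gamma_{a+j\ell}\le\gamma$ for $0\le j<I$. By (17), (3) and induction on $j$, we have $c\le\pi_j$ on $[a+j\ell,a+(I+1)\ell)\cap[0,T)$ for all $j\le I$. Consequently,

$$\#\{u<T:c(u)>\bar p\}\le\sigma+(I+1)\ell+\frac{I\ell}\gamma\sum_a\Gamma_a.$$

Now $\ell E\Gamma_a$ is an expected number of departures from $J(a)$. At each node, the departures made with $Q_i=1$ number at most one plus the arrivals. Therefore

$$\ell\sum_aE\Gamma_a\le(I+1)E\sum_{u<T}s^+(u)+\sum_a\big[N+(I+1)\ell\lambda En(a)\big]\le K\Xi+o(T).$$

So $E\#\{u<T:c(u)>\bar p\}\le K\Xi+o(T)$, with $K$ independent of $\eta$. Together with (19), this proves (14). ∎

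#### 3.3.2 Bounded-Delay Conditions

**Theorem 1:** Let $r>1$, $m\ge1$ and $S<\min[S_m(r),\Lambda(r)]$. There is $C$ such that, whenever $C\ln N\le r_0\le N/C$, the real system is positive recurrent, $E[D^m]<\infty$ and $E[X^{m+1}]<\infty$.

*Proof.* Put $k=m+1\ge2$. Since $S<\phi(r^{-k})$, we have $r^kp_c<1$. Choose $\bar p>p_c$ and $\alpha$ so that $\nu=1-r^k\bar p-k\alpha S>0$. Take $\delta$ from Observation 4, and put

$$L=\frac{r^k}{k\delta},\qquad Y_i=Z_i+L\bar Z,\qquad V=\sum Y_i^k,\qquad Z_*=1+\max Z_i.$$

Let $R(y,x)=|y+x|^k-y^k-ky^{k-1}x$ be the Taylor remainder. It satisfies

$$|R(y,x+x')-R(y,x)-R(y,x')|\le k^2|xx'|(y+|x|+|x'|)^{k-2}.$$

Each $\Delta Z_j$ is a window jump $d_j\in\{0,(r-1)W_j,-W_j\}$ plus a term $O_N(1+A_j)$. We have $E|d_j|\le r$, and $E|d_jd_l|\le r^2$ for $j\ne l$. Hence, up to $O_N(Z_*^{k-2})$, the quantity $ER(Y_i,\Delta Y_i)$ is the sum of the contributions of the separate window jumps.

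The jumps with $j\ne i$ contribute at most $KY_i^{k-2}(L/N)^2\sum_jZ_j=o(1)Y_i^{k-1}$.

For a nonempty node $i$ we have $(1+L/N)W_i\le Y_i$. Convexity gives $R(y,\theta x)\le\theta R(y,x)$ for $\theta\in[0,1]$. So its own jump contributes at most $(1+L/N)Y_i^{k-1}$ times

$$c_iR(1,r-1)+(1-c_i)R(1,-1)=r^kc_i-1-k(rc_i-1).$$

Adding the first-order term from (13) yields

$$\mathcal DY_i^k\le Y_i^{k-1}\big[-\nu1\{Q_i>0\}+r^k1\{c>\bar p\}+kL\,\mathcal D\bar Z+o(1)\big]+O_N(Z_*^{k-2}).\tag{20}$$

Choose $\eta$ with $kL\eta(1+L)^{k-1}\le\nu/4$, fix a large $N$, and sum (20) over the $T$ slots of Observation 4.

The bracket in (20) is bounded. The jump bounds above give $E|Y_i(u)^{k-1}-Y_i(0)^{k-1}|=O_N(Z_*^{k-2})$ for $u\le T$, so we may freeze the factor $Y_i^{k-1}$ at time 0. The expected total variation of $Z_i$ over the block is $O_N(1)$, so a nonempty node empties with probability $O_N(1/Z_i)$. By the choice of $L$, (14) cancels the term $r^k1\{c>\bar p\}$. Thus

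$$EV(T)-V(0)\le-\nu T\sum Z_i^{k-1}+(kL\eta+o(1))T\sum Y_i^{k-1}+O_N(Z_*^{k-2}).$$

By the inequalities of Minkowski and Jensen, $\sum Y_i^{k-1}\le(1+L)^{k-1}\sum Z_i^{k-1}$. So the right side is at most $-\frac12\nu T\sum Z_i^m$ outside a finite set.

We now use Foster's criterion in its moment form [15, Ch. 14]. If an irreducible countable chain has $V\ge0$ with finite drift, at most $-f\le-1$ outside a finite set, then it is positive recurrent and $f$ has a finite stationary mean. Applied to the $T$-step chain, this gives $E[Q_i^m]<\infty$. Facts (F1) and (F2) complete the proof. ∎

#### 3.3.3 A Network Started Empty

The constant $\Lambda$ is needed only for recovery from arbitrary states. From an empty start, the full range (1) is usable for an exponentially long time.

**Theorem 2:** Let $r>1$, $\epsilon>0$ and $S<S_{SBMD}(r)$. There is $C$ such that, whenever $C\le r_0\le N/C$, a network started empty satisfies

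$$EQ(t)\le(1+\epsilon)\frac{Sr_0}{1-rp_c}\qquad\text{for all }t\le e^{r_0/C}.$$

*Proof.* Take $\pi$ slightly above $p_c$, with $S<\phi(\pi)$ and $r^2\pi<1$. Let $\tau$ be the first time that $c>\pi$. Since $S/(1-\pi)<-\ln(1-\pi)$, relations (3), (6) and (9) give $\Pr[\tau=t]\le2e^{-r_0/K}$.

By Cauchy–Schwarz, $E[Q(t);\tau<t]\le(St+1)(2te^{-r_0/K})^{1/2}$. This is $o(1)$ for $t\le e^{r_0/(4K)}$.

Until $\tau$, the coupling in Observation 3 dominates each node by a proxy. Since $E\tilde X^2\le Kr_0^2$, the Pollaczek–Khinchine formula bounds the proxy's mean backlog by $(1+o(1))\lambda r_0/(1-r\pi)$. Sum over the nodes. ∎

## 4. Unbounded Delay and Starvation

**Theorem 3:** Let $r>1$, $m\ge1$ and $S>S_m(r)$. There is $C$ such that $E[D^m]=\infty$ whenever $C\le r_0\le N/C$. If $r^{-m-1}<1-1/e$ and $S>\phi(r^{-m-1})$, then also $E[X^{m+1}]=\infty$.

*Proof.* We have $|\Delta U_i|\le rW_i\xi_i+r_0A_i$, and these bounds are independent across nodes. Hence $E(\Delta\bar U)^2\le r^2\bar U/N+O_N(1)$.

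Given $\eta>0$, let $H$ be $\bar U-\Psi$ plus a large constant depending on $N$. By Observation 1, for large $N$ and in every state,

$$0\le H-\bar U=O_N(1),\qquad\mathcal DH\le\eta,\qquad E(\Delta H)^2\le\eta H,\qquad\mathcal DH^2\le3\eta H.\tag{21}$$

Put $k=m+1$. Since $\phi$ is unimodal, one of the following two cases applies.

**Case 1: $1/r\ge1-1/e$ and $S>\phi(1/r)$**

Let $\delta=S-\phi(1/r)$ and $\beta=-\phi'(1/r)/r\ge0$. By (3) and concavity, $S-s\ge\delta+\beta(rc-1)-o(1)$. Also, by (4) and $\Delta Q_i\le A_i$,

$$\mathcal D\frac{Q^2}2\ge Q(S-s),\qquad\mathcal D\sum Q_iU_i\le Q(rc-1+o(1))+S\bar U+O_N(1).$$

Let $V=Q^2/2-\beta\sum Q_iU_i-L^2H^2-M$. Then

$$\mathcal DV\ge(\delta-o(1))Q-(\beta S+3\eta L^2)H-O_N(1).$$

Where $V>0$, we have $H\le Q/L$ and $Q\ge\sqrt M$. Choose, in order, $L$ large, $\eta$ small, $N$ large and $M$ large. Then $\mathcal DV^+>0$ on $\{V>0\}$, and $\mathcal DV^+\ge0$ elsewhere. Since $r_0=o(N)$, the set $\{V>0\}$ contains the state with all $B_i=0$ and all $Q_i=j$, for large $j$.

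Suppose $E[D]<\infty$. By (F1) and (F2), each $U_i$ has a finite stationary mean. The conditional mean of $|\Delta V^+|$ is $O_N(1+\sum U_i)$, so $\Delta V^+$ is integrable. An integrable increment of a stationary sequence has mean zero, a contradiction. Hence $E[D]=E[D^m]=\infty$.

**Case 2: $r^{-k}<1-1/e$ and $S>\phi(r^{-k})$**

Choose $\hat p$ with $r^{-k}<\hat p<\min\{1/r,1-1/e\}$, and $\epsilon\in(0,1)$, such that $\phi(\hat p)<(1-\epsilon)S$. With $\beta=\phi'(\hat p)>0$, for large $N$,

$$(1-\epsilon)S-s\ge-\beta(c-\hat p).\tag{22}$$

We first bound $c$ from below, up to drift terms. For an integer $M\ge1$, let

$$\omega_i=\frac{\min(Q_i,M)}M,\qquad\omega=\frac1N\sum\omega_i,\qquad\Pi=\frac1N\sum\omega_iU_i\le\bar U.$$

Since $\Delta\omega_i\le A_i/M$, and at least $N(1-\omega)$ nodes have $Q_i<M$,

$$NM\,\mathcal D\omega\ge S(1-\omega)-s-o(1),\qquad\mathcal D\Pi\le\omega(rc-1)+\frac{S\bar U}{NM}+o(1).$$

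Put $h(x)=(1-x/\epsilon)^+$, $f_1=NM\int_0^\omega h$ and $f_2=\Pi/\max(\omega,\epsilon)$. The variable $NM\Delta\omega$ is at least $-1$ and has a bounded second moment. With (22), this gives

$$\mathcal Df_1\ge-\beta h(\omega)(c-\hat p)-o(1),\qquad\mathcal Df_2\le(1-h(\omega))(rc-1)+\frac{K\bar U}{NM}+o(1).$$

As $\hat p<1/r$, these combine, uniformly in $M$, to

$$c\ge\hat p-\frac{\mathcal Df_1}\beta+\frac{\mathcal Df_2}r-\frac{KH}{NM}-o(1).\tag{23}$$

Let $\kappa>0$ be small and take $\eta=\kappa^2$. The constants $K$ below do not depend on $\kappa$. Call a state *starving* if node 1 is nonempty, its window $W$ is at least $N/\sqrt\kappa$, and $H\le\kappa W$.

Start in such a state, and let $\zeta$ count the slots up to and including the next attempt of node 1. It is geometric with mean $W$. By (21), $\|H(u)\|_2\le\kappa W+2\eta u$. Cauchy–Schwarz then gives

$$E\sum_{u<\zeta}H(u)\le\sum_{u\ge0}(\kappa W+2\eta u)e^{-u/(2W)}\le K\kappa W^2.\tag{24}$$

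Take $M=\lceil\sqrt\kappa W/N\rceil$ and sum (23) up to $\zeta$. We have $0\le f_1\le NM$ and $0\le f_2\le H/\epsilon$. By optional stopping, the attempt collides with probability

$$\frac1WE\sum_{u<\zeta}c_1(u)\ge\hat p-K\sqrt\kappa-o(1).$$

By (21) and (24), $H(\zeta)$ is at most $\kappa W+\eta\zeta$ plus a martingale term with second moment at most $K\eta\kappa W^2$. Hence $\Pr[H(\zeta)>r\kappa W]\le K\sqrt\kappa$. For small $\kappa$ and large $N$, the attempt therefore collides and leads to another starving state with probability at least some $q>r^{-k}$.

A state whose only packet is at node 1, with a sufficiently large window, is reachable and starving. If the chain is positive recurrent, a positive fraction of packets pass through it. Each of these reaches window $Wr^j$ with probability at least $q^j$. So $E[X^k]$ is at least a positive multiple of $(qr^k)^j$ for every $j$, and is infinite. By (F2), $E[D^m]=\infty$. ∎

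## 5. Effects of the Backoff Factor

**Corollary:** Suppose $S_m(r)\le\Lambda(r)$, and fix $S\ne S_m(r)$. There is $C$ such that, for $C\ln N\le r_0\le N/C$,

$$E[D^m]<\infty\iff S<S_m(r).$$

The hypothesis holds for $m=1$ and $r\ge10$, for $m=2$ and $r\ge4$, and for $r=2$ and $m\ge5$. For any $r>1$, it holds for all sufficiently large $m$.

*Proof.* The equivalence combines Theorems 1 and 3. From $x(1-x)\le\phi(x)\le x$ we get $\Lambda(r)\ge(r-2)/(8r^2)$ and $S_m(r)\le r^{-m-1}$, which give the first two ranges. The third follows from $\Lambda(2)>0.0202>2^{-6}$, and the last from $\Lambda(r)>0$. ∎

For $r\ge10$ and these windows, Theorems 1 and 3 also make $S_{SBMD}$ the threshold for non-starvation. The identification of the two conditions proposed in [1] thus holds in the real system in this range.

For $r=2$ and the same windows, the mean delay is finite at each load below 0.0202 and infinite at each load above 0.2158. Between these values we have only the finite-horizon guarantee of Theorem 2.

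## 6. Conclusions

We have derived delay conditions for the Aloha network with exponential backoff directly from its Markov chain. For large $r_0=o(N)$, the SBMD throughput is an upper limit on the load with finite mean delay, for every backoff factor. An initial window of order $\ln N$ already gives stable, non-starved operation with finite mean delay at a load independent of $N$. For $C\ln N\le r_0\le N/C$ and $r\ge10$, the SBMD throughput is the exact threshold.

We have not determined the stationary mean-delay threshold for small $r$, including $r=2$ and the value $r=1.3757$ recommended in [1]. Theorem 1 does not cover windows of smaller order than $\ln N$. We have also not treated the boundary load $S=S_m(r)$ or estimated the constants $C$.
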